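# The Convergence Time of Gradient Iteration for Orthogonally Decomposable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient iteration extends the tensor power method to orthogonally decomposable (odeco) functions on $\mathbb R^d$. Belkin, Rademacher and Voss showed that a hidden convexity suffices for it to converge, almost surely and superlinearly, to a hidden basis vector. We ask whether this convexity also makes it as fast as the tensor power method, which takes order $\log\log d$ steps from a random start. It does not. For uniformly convex contrasts that are polynomially regular, the worst-case time is $(\log d)^{1+o(1)}$. Without any regularity it is $O(d\log d)$. The upper bounds need no random jumps and do not depend on the relative weights of the contrasts. The slowdown is caused by the normalization, which can steer a random point toward a saddle. Without normalization, $O(\log\log d)$ steps always suffice, and no algorithm based on gradient evaluations does better.

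## 1. Introduction

Given a symmetric $d\times d$ matrix with a fixed spectral gap, the power method finds the top eigenvector from a random start in order $\log d$ steps. For an orthogonally decomposable tensor, order $\log\log d$ steps are enough. Both facts rest on homogeneity: the normalization can be postponed to the end, so the iterates have a closed form.

Belkin, Rademacher and Voss [3] showed that homogeneity is not needed for convergence. They considered *odeco functions*
$$F(u)=\sum_{i=1}^m g_i(\langle u,e_i\rangle),$$
where $e_1,\dots,e_m\in\mathbb R^d$ are unknown orthonormal vectors, and the *gradient iteration* $u\mapsto \nabla F(u)/\|\nabla F(u)\|$. If the functions $|g_i(\sqrt x)|$ are strictly convex, almost every orbit converges to some $\pm e_i$. If the functions $|g_i(x^{1/r})|$ are convex, the local order of convergence is at least $r-1$, as for a tensor of order $r$.

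These results do not say how long an orbit spends among the exponentially many unstable fixed points. To obtain a running time, [3] adds random jumps. For contrasts comparable to $x^4$, the resulting bound is about $dm^4\kappa^4$ iterations per basis vector, where $\kappa$ is a condition number.

In this paper we ask: *is convexity enough to give gradient iteration the global speed of the tensor power method?*

We show that the unmodified iteration is much faster than the bound above, but that it can be exponentially slower than it is on tensors. Without homogeneity, the normalizing factor passes information between the hidden coordinates. This feedback can cancel the randomness of the start in the direction that decides between two basis vectors. Our upper bounds limit how much can be cancelled.

The table gives the worst-case number of gradient evaluations for $m=d$, with fixed $r>2$, fixed accuracy and fixed confidence.

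| | Odeco tensor | Polynomially regular contrasts | Arbitrary contrasts |
|---|---|---|---|
| Gradient iteration, upper bound | $O(\log\log d)$ | $O(\log d\,\log\log d)$ | $O(d\log d)$ |
| Gradient iteration, lower bound | $\Omega(\log\log d)$ | $\Omega(\log d)$ | $\Omega(\log d)$ |
| Best possible algorithm | $\Theta(\log\log d)$ | $\Theta(\log\log d)$ | $\Theta(\log\log d)$ |

**Organization of the paper.** Section 2 states the results and relates them to earlier work. Section 3 shows that gradient iteration is an expanding map, and Section 4 deduces the upper bounds. Section 5 constructs the slow example. Section 6 treats the iteration without normalization and proves its optimality.

## 2. Problem description and the main results

Let $2\le m\le d$, and write $u_i=\langle u,e_i\rangle$. We keep the standing hypotheses of [3].

**Assumption 2.1.** Each $g_i\in C^2[-1,1]$ is even or odd, and $g_i(0)=0$. The function $h_i(x)=g_i(\sqrt x)$ satisfies $h_i'(0)=0$, and $h_i''$ does not vanish on $(0,1]$.

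Replacing $g_i$ by $|g_i|$ does not change the absolute values of the coordinates of any iterate. In the upper bounds we therefore take every $g_i$ to be even and nonnegative. Then $F$ is convex.

**Definition 2.2.** For $x\in(0,1]$, let $E_i(x)=xg_i''(x)/g_i'(x)$. For $q>1$, we call $F$ *$q$-convex* if $E_i\ge q$ for all $i$. We call $F$ *$\Lambda$-regular* if, for all $i$,
$$E_i\le\Lambda\qquad\text{and}\qquad |E_i(x)-E_i(x')|\le\Lambda|\log(x/x')|.$$

Assumption 2.1 gives $E_i>1$. The condition $E_i\ge q$ says that $g_i(x^{1/(q+1)})$ is convex, which is the hypothesis under which [3] proves local convergence of order $q$. For a tensor of order $q+1$ we have $E_i\equiv q$. Regularity is a bound on the second and third derivatives, and "polynomially regular" means $\Lambda=d^{O(1)}$.

Throughout, $u(0)$ is uniform on the unit sphere and
$$u(t+1)=\nabla F(u(t))/\|\nabla F(u(t))\|.$$
Let $T_\epsilon$ be the first time from which all iterates stay within distance $\epsilon$ of a single pair $\{\pm e_i\}$. We take $p,\epsilon\in(0,1/2]$. Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $q$.

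### 2.1. Summary of the main results

The first two theorems determine the convergence time for polynomially regular contrasts, up to a factor $\log\log d$.

**Theorem 2.3 (Nearly logarithmic time).** Let $F$ be $q$-convex and $\Lambda$-regular, and put $L=\log(d\Lambda/p)$. With probability at least $1-p$,
$$T_\epsilon\le CL\log L+\log_q\log(1/\epsilon).$$

**Theorem 2.4 (Stagnation).** For every $q>1$ and all large $d$, there is a $q$-convex, $d$-regular odeco function with $m=d$ for which the following holds with probability $1-o(1)$. The distance from $u(t)$ to every $\pm e_i$ is at least $d^{-1/8}$ for $t\le5$, and exceeds $1/2$ for $6\le t\le c\log d$.

Convexity alone gives a bound that is uniform over all contrasts.

**Theorem 2.5 (A universal bound).** Let $F$ be $q$-convex. With probability at least $1-p$,
$$T_\epsilon\le C\big(m\log d+\log(1/p)\big)+\log_q\log(1/\epsilon).$$

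The algorithm with jumps in [3] is analyzed for *$(\alpha,\beta,\gamma,\delta)$-robust* functions. These are defined by $\beta x^{\delta-1}\le|h_i''(x)|\le\alpha x^{\gamma-1}$, with all four parameters positive. They need not be $q$-convex for any $q>1$, but our method applies to them.

**Proposition 2.6.** Let $F$ be $(\alpha,\beta,\gamma,\delta)$-robust, with $\gamma$ and $\delta$ fixed. With probability at least $1-p$,
$$T_\epsilon\le \operatorname{poly}(d,\alpha/\beta,1/p)+\log_{1+2\gamma}\log(1/\epsilon).$$

The last two theorems show that the normalization is the only cause of the slowdown.

**Theorem 2.7 (Iteration without normalization).** Let $F$ be $q$-convex, and let $M\ge\max_i|g_i'(1)|$. Draw $v(0)\sim\mathcal N(0,\frac p{4d}I)$ and set $v(t+1)=\nabla F(v(t))/M$. With probability at least $1-p$, the iterates lie in the unit ball, and $v(n)/\|v(n)\|$ is within $\epsilon$ of some $\pm e_i$ at time
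$$n=\left\lceil\log_q\left(\frac{1+2\log(8m/p)}p\,\log\frac{2m}{\epsilon^2}\right)\right\rceil .$$

**Theorem 2.8 (Optimality).** Let $q\ge2$ be an integer, and let $F(u)=\frac1{q+1}\sum_{i=1}^d\langle u,e_i\rangle^{q+1}$ for a uniformly random orthonormal basis. Suppose an adaptive randomized algorithm evaluates $\nabla F$ at most $\log_q(\frac1{20}\log d)$ times and outputs a unit vector $v$. Then $\max_i|\langle v,e_i\rangle|\le d^{-1/8}$ with probability $1-o(1)$.

We add three comments.

1. Multiplying each $g_i$ by its own nonzero constant changes neither $q$ nor $\Lambda$. Thus no ratio of weights enters Theorems 2.3 and 2.5.
2. All results concern exact gradients, and they do not replace the perturbation analysis of [3]. In particular, the iterates of Theorem 2.7 shrink to the origin and are sensitive to additive error.
3. Some gaps remain besides the factor $\log\log d$. Without regularity, we only place the worst case between $\log d$ and $d\log d$. We also do not know whether Theorem 2.4 holds with bounded $\Lambda$.

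### 2.2. Examples and connections to earlier work

**Sums of powers and spectral clustering.** Let $g_i(x)=\sum_kc_{ik}|x|^{r_k}$ be nonzero, with $c_{ik}\ge0$ and $2<r\le r_k\le r'$. Then $E_i$ is a weighted mean of the numbers $r_k-1$, and its derivative in $\log x$ is their weighted variance. So $F$ is $(r-1)$-convex and $r'^2$-regular, whatever the coefficients. This class is closed under the rescalings $g(x)\mapsto ag(bx)$ that arise in the spectral clustering application of [3].

**Connections to the tensor power method.** The closed form of the iterates for odeco tensors is used in [1]; see also [2]. Sharan and Valiant [13] proved convergence from a random start in $O(\log\log d)$ steps for random low-rank tensors with comparable weights. For tensors, the iteration of Theorem 2.7 has the same directions as the power method. Its proof extends the familiar argument based on the gap between the two largest weighted coordinates.

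**Connections to escaping saddle points.** Almost sure avoidance of saddles does not imply efficiency: Du et al. [4] give examples where gradient descent takes exponential time. Gilboa, Buchanan and Wright [5] prove polynomial bounds without added noise for a separable objective on the sphere with one common contrast. Their analysis uses explicit formulas for the stable manifolds, which are unavailable here. Bounding the volume of a stagnant region by comparing two orbits is an idea of Jin et al. [7], who use it near one saddle after a random perturbation.

**Connections to expanding maps.** Lemma 3.1 is the inverse form of a standard contraction property of Hilbert's projective metric [11]. Lemma 3.3 adapts the classical bounded distortion argument [10]. To our knowledge, neither has been applied to gradient iteration before.

**Connections to query complexity.** Theorem 2.8 is an analogue of the logarithmic lower bound for matrix eigenvectors in [14]. Its proof uses lazy sampling of a Haar matrix, as in [12], and the small-ball method of [9].

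## 3. Expansion structure of gradient iteration

We work in logarithmic coordinates. For $i\in[m]$, put
$$y_i(t)=\log u_i(t)^2,\qquad \phi_i(y)=\log g_i'(e^{y/2})^2,\qquad \xi_t=\log\|\nabla F(u(t))\|^2 .$$
Then $\phi_i'(y)=E_i(e^{y/2})$, and
$$y_i(t+1)=\phi_i(y_i(t))-\xi_t,\qquad e^{\xi_t}=\sum_ie^{\phi_i(y_i(t))}. \tag{3.1}$$
We extend $\phi_i$ to $y>0$ with constant slope $\phi_i'(0)$. We also write $u(0)=Z/\|Z\|$ with $Z$ standard Gaussian, and set $\zeta_i=\log Z_i^2$.

In Sections 3 and 4, $F$ is $q$-convex unless stated otherwise, and we condition on $\rho=\sum_{i\le m}u_i(0)^2$. The differences $y_i(0)-y_j(0)=\zeta_i-\zeta_j$ are independent of $\rho$. An *orbit* is a solution of (3.1) with $\sum_ie^{y_i(0)}=\rho$. Any two orbits have the same total mass $\sum_ie^{y_i(t)}$ at each time.

For $S\subset[m]$, let $\operatorname{osc}_Sz=\max_{i\in S}z_i-\min_{i\in S}z_i$. We omit $S$ when $S=[m]$.

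**Lemma 3.1 (Expansion).** Let $z=y-\tilde y$ be the difference of two orbits. If $\min_Sz(t)\le0\le\max_Sz(t)$, then
$$\operatorname{osc}_Sz(t+1)\ge q\operatorname{osc}_Sz(t).$$
The hypothesis always holds for $S=[m]$.

*Proof.* Let $i$ and $j$ attain the maximum and the minimum. Since all slopes are at least $q$, at time $t$ we have
$$\phi_i(y_i)-\phi_i(\tilde y_i)\ge qz_i,\qquad \phi_j(y_j)-\phi_j(\tilde y_j)\le qz_j.$$
Subtract these inequalities, noting that the normalizers cancel in $z_i(t+1)-z_j(t+1)$. The last statement follows from the equality of total masses. ∎

Put $\tau=p/(2d^{3/2})$, and call an orbit *typical* if $|u_i(0)|\ge\tau$ for all $i\le m$. Before conditioning on $\rho$, we have $\Pr[|u_i(0)|<\tau]\le\tau\sqrt d$. So the orbit is typical with overall probability at least $1-p/2$.

The decay of small coordinates plays a central role in [3]. The next lemma is a version whose threshold does not depend on the contrasts.

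**Lemma 3.2.** Let $B=\frac{2(q+1)}{q-1}\log\frac2\tau$. On a typical orbit, for all $i$ and $t$,
$$y_i(t+1)+B\le q\,(y_i(t)+B).$$

*Proof.* Since $F$ is convex, $F(u(t))$ is nondecreasing, as in [8]. Indeed,
$$F(u(t+1))-F(u(t))\ge\langle\nabla F(u(t)),u(t+1)-u(t)\rangle\ge0 .$$
Convexity and $F(0)=0$ also give $\|\nabla F(u)\|\ge\langle\nabla F(u),u\rangle\ge F(u)$. Hence, for every $i$ and $t$,
$$\|\nabla F(u(t))\|\ge F(u(0))\ge g_i(\tau)\ge\tfrac\tau2\,g_i'(\tau/2). \tag{3.2}$$
The function $g_i'(x)/x^q$ is nondecreasing. So if $|u_i(t)|\le\tau/2$, then
$$|u_i(t+1)|\le(2/\tau)^{q+1}|u_i(t)|^q.$$
If $|u_i(t)|>\tau/2$, the same inequality holds because its right side exceeds 1. Take logarithms. ∎

Call coordinate $i$ *live* at time $t$ if $y_i(t)>-B-1$, and *dead* otherwise. On a typical orbit, a coordinate that is dead at time $t$ decreases from then on, and
$$y_i(t+n)\le-B-q^n. \tag{3.3}$$
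Suppose at most one coordinate is live at time $t\ge1$. Then, for one fixed $i$, the squared distance from $u(t+n)$ to $\{\pm e_i\}$ is at most $2me^{-B-q^n}\le e^{-q^n}$. Therefore
$$T_\epsilon\le t+\log_q\log(1/\epsilon)+C. \tag{3.4}$$

We next show that the iteration cannot concentrate the law of $y(t)$ too much. Say that $y(t)$ is *$D$-spread* if, for all $S\subset[m]$ and $i_0\in S$, the vector $(y_i(t)-y_{i_0}(t))_{i\in S\setminus\{i_0\}}$ has density at most $D^{|S|-1}$. In that case, if any two orbits in an event $\mathcal E$ satisfy $\operatorname{osc}_S(y(t)-\tilde y(t))\le\omega$, then
$$\Pr[\mathcal E]\le(D\omega)^{|S|-1}. \tag{3.5}$$

**Lemma 3.3.** The vector $y(0)$ is $1$-spread. If $F$ is also $\Lambda$-regular, then every $y(t)$ is $D$-spread with $D=qm\Lambda/(q-1)$.

*Proof.* The $\zeta_i$ are independent with density $(2\pi)^{-1/2}\exp(\zeta/2-e^\zeta/2)\le1$. This gives the first statement.

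For the second, let $f_t$ be the density of the class of $y(t)$ in $\mathbb R^m/\mathbb R\mathbf 1$, with norm $\operatorname{osc}$. Represent each class by its point $y$ of the correct total mass, and put $\pi_i=e^{y_i}/\sum_je^{y_j}$. Two representatives satisfy $\|y-\tilde y\|_\infty\le\operatorname{osc}(y-\tilde y)$. Integrating out the direction $\mathbf 1$ gives $f_0\propto\prod_i\pi_i^{1/2}$. So $\log f_0$ is $(m/2)$-Lipschitz.

One step of (3.1) is a bijection of the quotient. Indeed, for each $w$, the function $b\mapsto\sum_i\exp\phi_i^{-1}(w_i+b)$ increases strictly from $0$ to $\infty$. By Lemma 3.1, the inverse bijection is $(1/q)$-Lipschitz.

To compute the Jacobian, let $A=\operatorname{diag}(\phi_i'(y_i))$. For vectors $z^1,\dots,z^{m-1}$ in the tangent space $\pi^\perp$,
$$\det(Az^1,\dots,Az^{m-1},\mathbf 1)=\det A\cdot\langle\pi,A^{-1}\mathbf 1\rangle\cdot\det(z^1,\dots,z^{m-1},\mathbf 1).$$
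So the Jacobian is
$$J(y)=\sum_i\pi_i\prod_{j\ne i}\phi_j'(y_j)>0.$$
The logarithm of each summand is $m\Lambda$-Lipschitz, and hence so is $\log J$.

By change of variables, if $\log f_t$ is $D$-Lipschitz, then $\log f_{t+1}$ has Lipschitz constant at most $(D+m\Lambda)/q\le D$. Thus every $\log f_t$ is $D$-Lipschitz.

In the coordinates $(y_i-y_{i_0})_{i\ne i_0}$, this gives $f_t(w+h)\ge e^{-D\|h\|_1}f_t(w)$. The marginal on $S\setminus\{i_0\}$ satisfies the same inequality. Integrating over $h$ bounds this marginal by $(D/2)^{|S|-1}$. ∎

## 4. Global convergence time of gradient iteration

By (3.4), it suffices to bound the time until only one coordinate is live. The argument has three elements.

**1. Slow orbits have short descriptions.** The iteration contracts backward in time. An orbit is therefore nearly determined by one real number for each coordinate that dies. If several coordinates survive, there are too few such numbers to fill the space of starting points.

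**2. Most coordinates die early.** For regular contrasts, the normalizers also describe the orbit. This leaves $O(L)$ live coordinates after $O(L)$ steps.

**3. The survivors are halved repeatedly.** By Lemma 3.3, the first element can be used at any time, without fresh randomness.

### 4.1. Covering the slow orbits

**Proposition 4.1.** Suppose $y(t_0)$ is $D$-spread, with $D\ge1$. Let $N\ge1$ and $2\le k'\le k$ be integers, and put
$$\eta=q^{-N},\qquad H=\log(2m/\eta),\qquad R=B+1+(m(N+1)+1)H .$$
Consider the event that the orbit is typical, has at most $k$ coordinates above $-R$ at time $t_0$, and has at least $k'$ live coordinates at time $t_0+N$. Its probability is at most
$$(12DR^5)^k\,\eta^{k'-1}.$$

*Proof.* Count time from $t_0$. We assign a *signature* to each orbit in the event.

The interval $(-R,-B-1]$ splits into $m(N+1)+1$ intervals of length $H$. One of them contains none of the numbers $y_i(t)$ with $i\in[m]$ and $0\le t\le N$. Let $(-\theta-H,-\theta]$ be the highest such interval, and put $S_t=\{i:y_i(t)>-\theta\}$.

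Dead coordinates decrease, so $S_0\supset S_1\supset\dots\supset S_N$. Moreover $|S_0|\le k$, $|S_N|\ge k'$, and
$$\sum_{i\notin S_t}e^{y_i(t)}\le\eta e^{-\theta}. \tag{4.1}$$
For $t<N$, let $\bar y(t)$ be the average of $y_i(t)$ over $i\in S_{t+1}$. The signature consists of $\theta$, the sets $S_t$, and the integers
$$\lfloor(y_j(t)-\bar y(t))/\eta\rfloor\qquad(0\le t<N,\ j\in S_t\setminus S_{t+1}).$$

Let $z=y-\tilde y$ be the difference of two orbits with the same signature, and put $\omega_t=\operatorname{osc}_{S_t}z(t)$.

**Claim.** For $t<N$, we have $\omega_t\le\omega_{t+1}/q+2m\eta$.

*Proof of Claim.* Write $z$ for $z(t)$, and $\bar z$ for its average over $S_{t+1}$. The signatures agree, so $|z_j-\bar z|\le\eta$ for $j\in S_t\setminus S_{t+1}$. After possibly exchanging the orbits, one of three cases holds.

*Case 1: $\min_{S_{t+1}}z\le0\le\max_{S_{t+1}}z$.* Lemma 3.1 gives $\omega_t\le\operatorname{osc}_{S_{t+1}}z+2\eta\le\omega_{t+1}/q+2\eta$.

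*Case 2: $z>0$ on $S_{t+1}$, and $z_j\le0$ for some $j\in S_t$.* Then $0<\bar z\le\eta$. So all $z_i$ with $i\in S_t$ lie in $[-\eta,m\eta]$.

*Case 3: $z>0$ on $S_t$.* By (4.1) and the equality of total masses,
$$e^{-\theta}\sum_{i\in S_t}z_i\le\sum_{i\in S_t}\big(e^{y_i(t)}-e^{\tilde y_i(t)}\big)\le\eta e^{-\theta}.$$
Hence $\omega_t\le\eta$. △

Since $\omega_N\le2R$, the Claim gives $\omega_0\le2R\eta+2mN\eta\le4R\eta$. By (3.5), each signature has probability at most $(4DR\eta)^{|S_0|-1}$.

There are at most $R$ choices of $\theta$, and at most $(m+1)^k(N+1)^k\le R^{2k}$ choices of the sets. Given these, there are at most $(3R/\eta)^{|S_0|-|S_N|}$ choices of the integers. The total probability is therefore at most $R^{2k+1}(12DR^2)^k\eta^{k'-1}$. ∎

*Proof of Theorem 2.5.* Apply Proposition 4.1 with $t_0=0$, $D=1$, $k=m$ and $k'=2$. Let $X=m\log d+\log(1/p)$ and $N=\lceil AX\rceil$, where $A\ge2$. Then $R=O(N^3)$, and
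$$m\log N=m\log m+m\log(N/m)=O(X\log A).$$
So $(12R^5)^mq^{-N}\le p/2$ when $A$ is a large enough constant. Add the probability of an atypical orbit and use (3.4). ∎

*Proof of Proposition 2.6.* Here constants depend on $\gamma$ and $\delta$. Integrating the bounds on $h_i''$ gives
$$g_i'(x)\le\frac{2\alpha}\gamma x^{1+2\gamma},\qquad g_i(\tau)\ge\frac{\beta\tau^{2+2\delta}}{\delta(\delta+1)},\qquad E_i(x)\ge1+\frac{2\gamma\beta}\alpha x^{2(\delta-\gamma)} .$$
Inequality (3.2) uses only the convexity of the $g_i$. Hence Lemma 3.2, (3.3) and (3.4) hold with $1+2\gamma$ in place of $q$ and with $B=C\log(d\alpha/(\beta p))$. We also have $\phi_i'\ge1$ everywhere. On the live range,
$$\phi_i'\ge q_0:=1+2\gamma(\beta/\alpha)e^{-(\delta-\gamma)(B+1)},$$
and $1/\log q_0$ is polynomially bounded in $d$, $\alpha/\beta$ and $1/p$.

Repeat the proof of Proposition 4.1 with $t_0=0$, $D=1$, $k=m$, $k'=2$ and $\eta=q_0^{-N/2}$. The Claim always holds with $1$ in place of $q$. It holds with $q_0$ whenever all of $S_t$ is live in both orbits. By (3.3), this fails for at most $2m(1+\log_{1+2\gamma}R)$ values of $t$.

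For a suitable polynomial $N$, that number is at most $N/2$, so again $\omega_0\le4R\eta$. The same count gives the bound $(12R^5)^mq_0^{-N/2}$. This is at most $p/2$ for polynomial $N$. ∎

### 4.2. Regular contrasts

**Lemma 4.2.** Let $F$ be $\Lambda$-regular, and let $N\ge CL$ with $C$ large enough. The probability that the orbit is typical and has at least $4N$ live coordinates at time $N$ is at most $q^{-N}$.

*Proof.* Put $M=\max_ig_i'(1)$ and $\eta=q^{-N}$. Since $1\le E_i\le\Lambda$, we have $g_i'(1)x^\Lambda\le g_i'(x)\le g_i'(1)x$. With (3.2), this gives
$$M(\tau/2)^{\Lambda+1}\le\|\nabla F(u(t))\|\le M.$$
So every $\xi_t$ lies in a fixed interval of length $K=2(\Lambda+1)\log(2/\tau)$.

Now take as signature a set $S$ of $4N$ coordinates that are live at time $N$, together with the integers $\lfloor\xi_t/\eta\rfloor$ for $t<N$. Let $z$ be the difference of two orbits with the same signature. For $i\in S$,
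$$|z_i(N)|\le B+1,\qquad q|z_i(t)|\le|z_i(t+1)|+\eta .$$
Hence $|z_i(0)|\le B'\eta$, where $B'=B+1+1/(q-1)$. By (3.5), the probability in question is at most
$$m^{4N}(K/\eta+2)^N(2B'\eta)^{4N-1}\le\big[m^4(K+2)(2B')^4\eta^2\big]^N .$$
The bracket is at most $\eta$ when $N\ge CL$. ∎

*Proof of Theorem 2.3.* Let $N=\lceil AL\rceil$. Take $D$ from Lemma 3.3, and $\eta$ and $R$ from Proposition 4.1. Then $R=O(mN^2)$. For a large enough constant $A$, Lemma 4.2 applies and $12DR^5\le q^{N/6}$.

Suppose a typical orbit has at most $k$ live coordinates at time $t$, where $k\ge2$. By (3.3), at most $k$ coordinates are above $-R$ at time $t+N$. Apply Proposition 4.1 with $t_0=t+N$ and $k'=\lfloor k/2\rfloor+1$, so that $k'-1\ge k/3$. It shows that such orbits with more than $\lfloor k/2\rfloor$ live coordinates at time $t+2N$ have total probability at most
$$(q^{N/6}\eta^{1/3})^k\le\eta^{1/3}.$$

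Start at $t=N$ with $k=4N$, and repeat until $k=1$. By a union bound, the failure probability is at most
$$p/2+\eta+\eta^{1/3}\log_2(4N),$$
which is at most $p$ for large $A$. Otherwise one coordinate is live at a time not exceeding $N(1+2\log_2(4N))=O(L\log L)$. Conclude by (3.4). ∎

## 5. An odeco function on which gradient iteration stagnates

We now prove Theorem 2.4. The aim is to make coordinates 1 and 2 agree to within $d^{-c}$, although they start from independent random values.

Two large blocks of coordinates have total masses whose ratio is nearly deterministic. A *relay* coordinate transfers this relation to coordinates 1 and 2. While the relay holds nearly all of the mass, its contrast controls the normalizer. We choose that contrast so that each step adds a multiple of one block's log-mass to every other coordinate. Four such row operations suffice.

### 5.1. The construction

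Label the relay by $0$. Let $I_1=\{1\}$ and $I_2=\{2\}$, and let $I_3,I_4$ be further disjoint blocks of $\lceil\sqrt d\,\rceil$ coordinates each. Put $n_j=|I_j|$. The remaining coordinates are *idle*.

The following table defines gains $a_{j,t}$ and $K_t$, and linear forms $\Psi_t$ on $\mathbb R^4$.

| $t$ | $(a_{1,t},a_{2,t},a_{3,t},a_{4,t})$ | $K_t$ | $\Psi_{t+1}(s)$ |
|---|---|---|---|
| 0 | $(1,1,1,1)$ | | $s_4-s_3$ |
| 1 | $(1,1,1,2)$ | 1 | $s_1-4s_3+2s_4$ |
| 2 | $(1,1,4,1)$ | 1 | $s_1-s_2-s_3+2s_4$ |
| 3 | $(4,1,1,8)$ | 2 | $s_1-4s_2+s_4$ |
| 4 | $(1,8,1,1)$ | 2 | $2s_1-s_2$ |

We also set $a_{1,5}=2$ and $a_{2,5}=1$. Direct substitution shows that
$$s_j'=a_{j,t}s_j+K_ts_t\ \text{ for all } j\quad\Longrightarrow\quad\Psi_{t+1}(s')=b_t\Psi_t(s), \tag{5.1}$$
where $(b_1,b_2,b_3,b_4)=(4,1,4,2)$.

For $j=3,4$, put $\kappa_{j,t}=\prod_{t'<t}(qa_{j,t'})$ and $\mu_{j,t}=\mathbb E|Z_1|^{2\kappa_{j,t}}$. For $j=1,2$, put $\mu_{j,t}=1$. Let
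$$\ell=\log d,\qquad W=\frac{\ell}{10((4q)^5+1)},\qquad w=\frac W{20q}.$$
The intended levels of the coordinates and the intended normalizers are
$$\lambda_j(0)=-\ell,\qquad\lambda_j(t)=-\frac\ell4-\log n_j+W\big((4q)^t+\mathbb 1_{[j=t]}\big)\quad(1\le t\le5),$$
$$\bar\xi_0=-3q\ell,\qquad\bar\xi_t=-tW\quad(1\le t\le4).$$
Thus block $t$ is meant to be the heaviest block at time $t$. Its intended log-mass is $\sigma_t=\lambda_t(t)+\log(n_t\mu_{t,t})$.

We specify the contrasts through the functions $\phi_i$, first on certain windows.

* For $i\in I_j$, $0\le t\le4$ and $|y-\lambda_j(t)|\le w$, set
$$\phi_i(y)=\lambda_j(t+1)+\bar\xi_t+qa_{j,t}(y-\lambda_j(t)).$$
* For $j=1,2$, also set $\phi_j(y)=2q\ell+qa_{j,5}(y-\lambda_j(5))$ when $|y-\lambda_j(5)|\le w$, and $\phi_j(y)=4q\ell+qy$ on $[-1,0]$.
* For the relay, set $\phi_0(y)=\bar\xi_0+q(y+\ell)$ when $|y+\ell|\le w$. For $1\le t\le4$ and $|\log(-y)-\sigma_t|\le w$, set
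$$\phi_0(y)=\bar\xi_t-qK_t\big(\log(-y)-\sigma_t\big).$$
* For idle $i$, set $\phi_i(y)=qy-6q\ell$ everywhere.

**Lemma 5.1.** For large $d$, these formulas extend to a $q$-convex, $d$-regular odeco function. Coordinates in one block share a contrast, and $\phi_i(0)\le q\ell$ for $i\notin\{1,2\}$.

*Proof.* We first check that every gap between consecutive windows has length at least $d^{-1/4}$, and that the required rise across it exceeds $q$ times its length by at least $W/5$.

For block $j$, let $v_t=\lambda_j(t+1)-\lambda_j(t)$. Then $\ell/5\le v_0\le\ell$, and
$$|v_t-W(4q)^t(4q-1)|\le W\qquad(1\le t\le4).$$
For $0\le t\le3$, the values at the centers of windows $t$ and $t+1$ differ by
$$v_{t+1}+\bar\xi_{t+1}-\bar\xi_t\ge qv_t+W.$$
The two half-windows use at most $16qw=4W/5$ of this rise. The two further gaps for $j=1,2$ have length between $W$ and $\ell/4$, and rise at least $q\ell$.

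The logarithmic windows of the relay lie in $[-d^{-1/8},-d^{-1/4}]$, in the order $t=4,3,2,1$ from left to right. The gaps between them have length between $d^{-1/4}$ and $1$, and rise at least $W-4qw=4W/5$. The gap before them has length at most $\ell$ and rise at least $2q\ell$.

On all windows, $q\le\phi_i'=O(d^{1/4})$ and $|\phi_i''|=O(d^{1/2})$. On each gap, let $\phi_i'$ equal a constant $k$, joined linearly to its two boundary values over intervals of length $d^{-1/4}/3$. The choice $k=q$ gives a rise of $q$ times the length plus $O(1)$, which is too small. The required rise is $O(\ell)$, so some $k$ with $q\le k=O(\ell d^{1/4})$ attains it. Beyond the outermost windows, continue with constant slope.

Now $q\le\phi_i'\le d$, and $\phi_i'$ has Lipschitz constant $O(\ell d^{1/2})$. Let $g_i$ be even, with $g_i(0)=0$ and $g_i'(x)=\exp(\phi_i(2\log x)/2)$. Near zero, $g_i'$ is a multiple of $x^q$, so Assumption 2.1 holds.

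Finally, $\phi_0(0)=-W+qw+q<0$. For $i\in I_3\cup I_4$, the function $\phi_i$ is negative at the center of its last window, which lies above $-\ell$, and has slope $q$ from there on. Hence $\phi_i(0)\le q\ell$. ∎

### 5.2. Analysis of the orbit

*Proof of Theorem 2.4.* Put $\nu=\log(\|Z\|^2/d)$, so that $y_i(0)=-\ell+\zeta_i-\nu$. With probability $1-o(1)$, all of the following hold:

* $|\nu|\le1$, and $\zeta_i\le\log(4\ell)$ for every $i$;
* $|\zeta_0|,|\zeta_1|,|\zeta_2|\le\log\ell$;
* $\big|n_j^{-1}\sum_{i\in I_j}e^{\kappa_{j,t}\zeta_i}-\mu_{j,t}\big|\le d^{-1/8}$ for $j=3,4$ and $t\le5$.

The last statement follows from Chebyshev's inequality. We work on this event.

Let $\Delta_t=\bar\xi_t-\xi_t$. Define $s_j(0)=\zeta_j-\nu$ for $j=1,2$, define $s_3(0)=s_4(0)=-\nu$, and set
$$s_j(t+1)=qa_{j,t}s_j(t)+\Delta_t\qquad(0\le t\le4). \tag{5.2}$$

**Claim 1.** Let $0\le t\le4$, and suppose $\Delta_{t'}=O(\log\ell)$ for all $t'<t$. Then
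$$\log\sum_{i\in I_j}e^{y_i(t+1)}=\lambda_j(t+1)+\log(n_j\mu_{j,t+1})+s_j(t+1)+O(d^{-c}). \tag{5.3}$$
For $j=1,2$ there is no error term.

*Proof of Claim.* We have $s_j(t')=O(\log\ell)$ for $t'\le t$. So coordinates 1 and 2 stay in their windows up to time $t$, which proves the statement for them.

Let $i\in I_j$ with $j\in\{3,4\}$, and let $c_1$ be a small constant. If $\zeta_i\ge-c_1\ell$, then coordinate $i$ also stays in its windows, and
$$y_i(t+1)=\lambda_j(t+1)+s_j(t+1)+\kappa_{j,t+1}\zeta_i .$$
With $\nu$ and the normalizers held fixed, $y_i(t+1)$ is increasing in $\zeta_i$. So if $\zeta_i<-c_1\ell$, both sides of this formula are at most $\lambda_j(t+1)+s_j(t+1)-c_1\ell$. Exponentiate and sum over the block. △

**Claim 2.** We have $\Delta_0=O(\log\ell)$, and $\Delta_t=qK_ts_t(t)+O(d^{-c})$ for $1\le t\le4$.

*Proof of Claim.* We use induction on $t$, so that $\Delta_{t'}=O(\log\ell)$ for $t'<t$ and $s_j(t)=O(\log\ell)$.

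For $t=0$ we have $\phi_0(y_0(0))=\bar\xi_0+O(\log\ell)$. For $t\ge1$, Claim 1 shows that block $t$ has log-mass $\sigma_t+s_t(t)+O(d^{-c})$ at time $t$. This lies in $[-\ell/4,-\ell/8]$. The other blocks are lighter by a factor $e^{-W+O(\log\ell)}$, and the idle mass is at most $d^{1-6q}e^{-\xi_{t-1}}\le d^{-1}$. The relay holds the remaining mass, so
$$\log(-y_0(t))=\sigma_t+s_t(t)+O(d^{-c}).$$
Therefore
$$\phi_0(y_0(t))=\bar\xi_t-qK_ts_t(t)+O(d^{-c}).$$

In both cases, $\phi_0(y_0(t))=\bar\xi_t+O(\log\ell)$. Adding $\xi_t$ to (5.3) and using (5.2) gives
$$\log\sum_{i\in I_j}e^{\phi_i(y_i(t))}\le\bar\xi_t-\ell/8.$$
The idle coordinates contribute still less to the sum in (3.1). Hence $\xi_t=\phi_0(y_0(t))+O(d^{-c})$. △

Since $s_3(1)=s_4(1)$, we have $\Psi_1(s(1))=0$. By (5.1), (5.2) and Claim 2,
$$2s_1(5)-s_2(5)=\Psi_5(s(5))=O(d^{-c}).$$
For $j=1,2$ we have $\phi_j(y_j(5))=2q\ell+qa_{j,5}s_j(5)$, while all other $\phi_i$ are at most $q\ell$. So at time 6, coordinates 1 and 2 have total mass $1-o(1)$, and
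$$y_1(6)-y_2(6)=O(d^{-c}).$$

Suppose that at some time these two coordinates have total mass at least $0.9$, and $|y_1-y_2|\le1/4$. Then $y_1,y_2\in[-1,0]$. The next step multiplies their difference by exactly $q$ and leaves their total mass at $1-o(1)$. Consequently $u_1(t)^2,u_2(t)^2\ge1/e$ for $6\le t\le c\log d$, so the distance to every $\pm e_i$ exceeds $1/2$.

For $1\le t\le5$, Claim 1 gives $d^{-1/4}\le u_1(t)^2\le d^{-1/8}$, so that distance is at least $d^{-1/8}$. At time $0$, all coordinates are $o(1)$. ∎

## 6. Gradient iteration without normalization

Removing the normalization removes the feedback, and the hidden coordinates stay independent.

*Proof of Theorem 2.7.* Write $v(0)=\sqrt{p/(4d)}\,Z$. By Markov's inequality, $\|v(0)\|\le1$ with probability at least $1-p/4$. Since $g_i'(x)\le Mx$, the later iterates then stay in the ball, and they lie in the span of $e_1,\dots,e_m$. Moreover,
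$$\log v_i(n)^2=\Phi_i(\zeta_i)$$
for deterministic functions $\Phi_i:\mathbb R\to\mathbb R$ with $\Phi_i'\ge q^n$.

Put $A=2\log(8m/p)$ and $\eta=p/(1+A)$. With probability at least $1-p/4$, we have $\zeta_i\le\log A$ for all $i\le m$. The standard bound $\Pr[Z_1>x]\ge\frac x{1+x^2}(2\pi)^{-1/2}e^{-x^2/2}$ shows that the density of $\zeta_i$ at $b$ is at most $\frac12(1+e^b)\Pr[\zeta_i>b]$.

Fix $i$ and condition on the other coordinates. Define $b$ by $\Phi_i(b)=\max_{j\ne i}\Phi_j(\zeta_j)$. Then
$$\Pr\big[b<\zeta_i\le\min(b+\eta,\log A)\big]\le\tfrac12\eta(1+A)\Pr[\zeta_i>b]=\tfrac p2\Pr[\zeta_i>b].$$
The event $\zeta_i>b$ says that coordinate $i$ is the largest at time $n$. These events are disjoint, so averaging and summing over $i$ gives a total of at most $p/2$.

Thus, with probability at least $1-p$, the largest $\Phi_i(\zeta_i)$ exceeds all others by at least $\eta q^n$. The squared distance from $v(n)/\|v(n)\|$ to $\{\pm e_i\}$ is then at most $2me^{-\eta q^n}\le\epsilon^2$. ∎

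For the lower bound, we show that no low-degree polynomial of a few Gaussian vectors can single out a coordinate.

**Lemma 6.1.** Let $z_1,\dots,z_d$ be independent standard Gaussian vectors in $\mathbb R^k$, with $k=O(\log\log d)$. Let $r\le\frac1{20}\log d$. With probability $1-o(1)$, every polynomial $P$ of degree at most $r$ satisfies
$$\max_iP(z_i)^2\le d^{-1/4}\sum_iP(z_i)^2 .$$

*Proof.* Normalize $P$ to have norm 1 in Gaussian $L^2$. Mehler's formula for the orthonormal Hermite polynomials [6] states that, for $0<\vartheta<1$,
$$\sum_\alpha\vartheta^{|\alpha|}\mathrm{He}_\alpha(z)^2=(1-\vartheta^2)^{-k/2}\exp\big(\vartheta\|z\|^2/(1+\vartheta)\big).$$
With probability $1-o(1)$, all $\|z_i\|^2\le3\log d$. Taking $\vartheta=1/5$ and applying Cauchy–Schwarz gives $P(z_i)^2\le5^r2^kd^{1/2}$.

Hypercontractivity [6] gives $\mathbb EP^4\le9^r$. By the Paley–Zygmund inequality, the set $\{P^2\ge1/2\}$ has Gaussian measure at least $9^{-r}/4\ge d^{-1/9}/4$.

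Each such set is a union of two half-spaces in a feature space of dimension at most $(r+1)^k=d^{o(1)}$. These sets therefore have VC dimension $d^{o(1)}$. For a class of VC dimension $V$ and $d$ samples, the expected maximal difference between empirical and true measure is $O(\sqrt{V\log d/d})$ [15]. So, with probability $1-o(1)$, every normalized $P$ has $\sum_iP(z_i)^2\ge d\,9^{-r}/16$.

The ratio of the two bounds is $16\cdot45^r2^kd^{-1/2}$, which is at most $d^{-1/4}$ for large $d$. ∎

*Proof of Theorem 2.8.* Let $n$ be the allowed number of queries, and let $U$ be the Haar orthogonal matrix with rows $e_i$. Then $\nabla F(v)=U^T(Uv)^{\circ q}$, where the power is taken coordinatewise.

We reveal $U$ only as needed. At each stage, $U$ is known on a subspace $\mathcal V$, with image $\mathcal W$. By invariance of Haar measure, it is conditionally a uniformly random isometry from $\mathcal V^\perp$ to $\mathcal W^\perp$.

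Draw independent standard Gaussian vectors $Z^1,\dots,Z^{n+1}\in\mathbb R^d$ in advance. Process the $t$-th query $v$ in two steps.

1. If $v\notin\mathcal V$, send the direction of its component in $\mathcal V^\perp$ to the direction of the component of $Z^t$ in $\mathcal W^\perp$. Enlarge both spaces.
2. If $(Uv)^{\circ q}\notin\mathcal W$, give the direction of its component in $\mathcal W^\perp$ an independent uniform preimage in $\mathcal V^\perp$. Enlarge both spaces.

These steps determine the answer. Apply step 1 once more to the output, using $Z^{n+1}$. This procedure produces the correct joint law of the transcript and the hidden coordinates of the output.

Let $z_i=(Z_i^1,\dots,Z_i^{n+1})$. Let $\mathcal P_r$ be the linear space of vectors $(P(z_i))_{i\le d}$ with $\deg P\le r$. Step 1 adds at most $Z^t$ to $\mathcal W$, and step 2 adds a coordinatewise $q$-th power. By induction, $\mathcal W\subset\mathcal P_{q^t}$ after $t$ queries.

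The output $v$ therefore satisfies $Uv\in\mathcal P_{q^n}$. Since $q^n\le\frac1{20}\log d$, Lemma 6.1 gives $\|Uv\|_\infty\le d^{-1/8}$ with probability $1-o(1)$. ∎

For any real $q>1$, an odeco tensor of order $\lceil q\rceil+1$ is $q$-convex. So Theorems 2.7 and 2.8 together show that finding one hidden basis vector of a $q$-convex odeco function, given a bound $M$, takes $\Theta(\log\log d)$ gradient evaluations in the worst case.
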